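# WHAT STEADY STATES CANNOT PREDICT: A SHARP THRESHOLD FOR FACTORIAL DEPLOYMENT EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $m$ interventions act additively on the kernel of a hidden Markov system, and that at most $k$ may be tested together. We determine when steady-state experiments can predict the value of deploying all of them. We consider countable state spaces, observed rewards in $[0,1]$, a common reset probability $\beta$, and total one-step perturbation at most $\varepsilon$. Let $H=\varepsilon/\beta\to\infty$ and $k/m\to p\in(0,1)$. With $n$ observations, the minimax error has an all-or-nothing transition at
$$\min\{k,\log n\}=\exp\Big(\big(\tfrac{\pi}{\sqrt2}\arccos\sqrt p+o(1)\big)\sqrt H\Big).$$
Above this threshold the error tends to zero. Below it the error tends to $1/2$, the error of ignoring the data. When $k$ is below the threshold, two systems can have exactly the same stationary reward process in every permitted arm while their deployment values tend to $0$ and $1$. At fixed $H$, with exact stationary laws and uniformly in $m$, we find the optimal exponential rate in $k$ and give linear predictors that approach it. For $\varepsilon=1-\beta$ and fixed accuracy, experiments that retain transients need only $e^{O(H)}$ observations, whereas steady-state experiments need doubly exponentially many.

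## 1 INTRODUCTION

Controllers and features are commonly tested a few at a time and then deployed together. Anonymous (2027) studied this practice for two channels, a controller's actions and the resources used to compute them. That paper showed that additive kernels need not have additive values. It bounded the error of the additive predictor and gave two four-state systems that three separate arms cannot distinguish.

The usual response to interaction is a richer experiment: test pairs, then triples, or roll out to a larger fraction of the system. Each configuration is allowed to settle and is then measured. We ask: *how much of a deployment must be tested, and for how long, before its value can be predicted?*

Let $J(x)$ be the stationary reward in arm $x\in\{0,1\}^m$, and write
$$J(x)=\sum_{S\subseteq[m]}\Gamma_S\prod_{i\in S}x_i,\qquad \Gamma_j=\sum_{|S|=j}\Gamma_S,\qquad J(\mathbf 1)=\sum_{j=0}^m\Gamma_j. \tag{1}$$
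Arms with at most $k$ active factors determine $\Gamma_0,\dots,\Gamma_k$. The additive predictor is $\Gamma_0+\Gamma_1$. Its two-factor error is $O(H^2)$, where $H$ is the perturbation size times the memory length. This bound is informative when $H$ is small. Our subject is large $H$, with any estimator and any adaptive steady-state design allowed.

We obtain three results for additive systems with a common reset and unobserved state. **First**, the minimax error jumps from $1/2$ to $0$ at an explicit threshold. The required order is exponential in $\sqrt H$, and the required sample size is doubly exponential (Theorem 1). **Second**, at fixed $H$ we identify the exact exponential rate at which higher-order interactions reduce the error, uniformly in $m$ (Theorem 2). **Third**, the obstruction is specific to steady-state data. A standard burn-in can discard essentially all of the information about deployment (Proposition 5 and Corollary 6).

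The main difficulty is that matching stationary means is insufficient for a lower bound. Autocorrelations can reveal the transient response, and we show that the transient response is far more informative. We use a quasi-reversible queue to match entire stationary processes while keeping the deployment gap almost maximal.

## 2 ADDITIVE SYSTEMS AND STEADY-STATE EXPERIMENTS

A system has a countable state space, a reward function $r$ with values in $[0,1]$, and a stochastic kernel $P_x$ for each arm $x\in\{0,1\}^m$. Fix $0<\beta<1$, put $\alpha=1-\beta$, and fix $0<\varepsilon\le\alpha$. The class $\mathcal M(\beta,\varepsilon)$ consists of the systems satisfying:

- **(A1) Additivity.** $P_x=P_{\mathbf 0}+\sum_i x_iA_i$.
- **(A2) Common reset.** There is a law $\nu$ with $P_x(v,\cdot)\ge\beta\nu$ for all arms $x$ and states $v$.
- **(A3) Total perturbation.** $\sum_i\frac12\|A_i(v,\cdot)\|_1\le\varepsilon$ for all $v$.

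Set $H=\varepsilon/\beta$. When $\varepsilon=\alpha$, condition (A3) follows from the other two, and $H=\alpha/(1-\alpha)$ is the memory length. The stationary reward is
$$J(x)=\beta\sum_{j\ge0}\nu Q_x^{\,j}r,\qquad Q_x=P_x-\beta\mathbf 1\nu. \tag{2}$$
Thus $J(x)$ is also the normalized $\alpha$-discounted value of the kernel $Q_x/\alpha$.

**Data.** Fix $1\le k<m$ and $n\ge3$. A *steady-state experiment* consists of runs. For each run, the experimenter chooses an arm with $|x|\le k$ and a length. It then observes that many consecutive rewards from an independent stationary copy of the chain. Choices may be randomized and may depend on earlier runs. The lengths sum to at most $n$. For $n=\infty$, the experimenter is given the exact law of the stationary reward process in every permitted arm. Define
$$R(m,k,n)=\inf\ \sup_{\mathcal M(\beta,\varepsilon)}\mathbb E\,|\widehat J-J(\mathbf 1)|,$$
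with the infimum over designs and estimators. Clearly $R(m,k,\infty)\le R(m,k,n)\le1/2$.

## 3 A SHARP THRESHOLD FOR DEPLOYMENT EVALUATION

Put
$$N=\min\{k,\log n\},\qquad c(p)=\frac{\pi}{\sqrt2}\arccos\sqrt p .$$

**Theorem 1 (All-or-nothing threshold).** *Consider any sequence of parameters $(\beta,\varepsilon,m,k,n)$ with $H\to\infty$ and $k/m\to p\in[0,1)$.*

*(a) If $\limsup\,(\log N)/\sqrt H<c(p)$, then $R(m,k,n)\to1/2$. For finite $n$, this also holds over finite-state systems.*

*(b) If $\liminf\,(\log N)/\sqrt H>c(p)$, and either $p>0$ or $n=\infty$ throughout, then $R(m,k,n)\to0$.*

Neither resource substitutes for the other. For example, let $m\le e^{\sqrt H}$. Since $c(1/2)\approx1.74$, exact knowledge of the stationary reward process in all arms with at most half the factors active is asymptotically useless in the worst case. If $m$ is far larger, testing half the factors still requires $\exp(\exp((c(1/2)+o(1))\sqrt H))$ observations.

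### 3.1 The exact rate at fixed memory

Define $s_H>0$ and $\varphi$ by
$$\cosh s_H=1+\frac1H,\qquad \varphi(s)=\prod_{j\ge0}\tanh^4\frac{(2j+1)\pi^2}{4s}. \tag{3}$$

**Theorem 2 (Optimal use of interactions).** *Let $0<\eta<1$ and $\cosh s=1+(1-\eta)/H$. An affine function of $\Gamma_0,\dots,\Gamma_k$, with coefficients depending only on $s$ and $k$, predicts $J(\mathbf 1)$ with error at most $\varphi(s)^{k+1}/(2\eta)$ on $\mathcal M(\beta,\varepsilon)$, for every $m$. Moreover, for fixed $\beta$ and $\varepsilon$,*
$$\lim_{k\to\infty}\Big(\sup_{m>k}R(m,k,\infty)\Big)^{1/k}=\varphi(s_H). \tag{4}$$

The predictor is given in (10). It reweights the terms of (1), and it converges for every $H$. It uses only stationary means, so (4) shows that stationary fluctuations do not improve the exponential rate.

As $s\to0$, we have $1-\varphi(s)\sim8e^{-\pi^2/(2s)}$. Already at $H=9$, $1-\varphi(s_H)\approx2.07\times10^{-4}$. Each further decimal digit then costs about 11,000 additional interaction orders, asymptotically.

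### 3.2 Two channels, and weaker mixing

The sample-size obstruction does not require many factors. Suppose fractional intensities $x\in[0,1]^m$ are available, with kernels given by (A1).

**Corollary 3 (Fractional intensities).** *Fix $p\in(0,1)$ and any $m\ge1$. Permit steady-state runs at every $x\in[0,1]^m$ with $\sum_i x_i\le pm$, and let $n$ be finite. As $H\to\infty$, the minimax error tends to $1/2$ if $\limsup(\log\log n)/\sqrt H<c(p)$. It tends to $0$ if $\liminf(\log\log n)/\sqrt H>c(p)$.*

For $m=2$ and $p=1/2$, the permitted set is the whole triangle spanned by the three arms of Anonymous (2027). The corollary concerns reward-only data. Per-step randomization with recorded assignments is treated in Section 4.

**Proposition 4 (Dobrushin mixing).** *Replace (A2) and (A3) by the assumption that every $P_x$, $x\in\{0,1\}^m$, has Dobrushin coefficient at most $\alpha$. Set $H=\alpha/(1-\alpha)$. Then Theorem 1(a) holds unchanged, and Theorem 1(b) holds with $2c(p)$ in place of $c(p)$.*

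### 3.3 How a queue conceals the sign

An additive transition can be simulated by reading at most one factor. As a result, the mean value under a random rollout of fraction $t$ is controlled on the ellipse $|t|+|1-t|<1+1/H$. This ellipse has width of order $H^{-1/2}$. Analytic continuation along it yields the upper bounds.

**Construction.** For the lower bound, choose an analytic function $f$ that vanishes, or nearly vanishes, at all tested fractions and is close to one at $t=1$. A hidden stack collects readings of random factors. Occasionally the system removes a batch and converts it into a sign of mean close to $f(t)$. The two worlds reward opposite signs.

The removal probabilities are chosen so that the stack height is geometric whether or not a removal succeeds. The timing of the signs therefore reveals nothing about the batches that produced them.

Signs can be produced only rarely, so each must be held for a long time to give a gap near one. A reset interrupts a hold, which could expose it. The system masks these resets by ending holds at a rate nearly proportional to $1/\text{age}$. Appendix A.5 gives the exact kernel.

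## 4 TRANSIENTS AND DEPLOYMENT DECISIONS

In this section $\varepsilon=\alpha$. The following benchmarks adapt known arguments to the present model.

**Proposition 5 (Restarts and switching).**

*(a) Given the exact laws of reward trajectories started from $\nu$ in all fixed arms with $|x|\le k$, the minimax error is exactly $\alpha^{k+1}/2$.*

*(b) Suppose the arm may change at every step, subject to $|x|\le k$, and that assignments and rewards are recorded. For every integer $1\le T\le n$, one run of $n$ steps gives expected error at most*
$$\alpha^T+\frac{(2m/k-1)^T}{\sqrt{\lfloor n/T\rfloor}}. \tag{5}$$

Table 1: The order $k$ needed for a fixed error in $(0,1/2)$, uniformly in $m$, with unlimited data and $H\to\infty$.

| Data | Required order |
|---|---|
| Stationary reward processes | $\exp\big((\pi^2/\sqrt8+o(1))\sqrt H\big)$ |
| Fixed arms restarted from $\nu$ | $\Theta(H)$ |
| Recorded switching | $1$ |

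**Corollary 6 (The cost of burn-in).** *Let $k/m\to p\in(0,1)$ and fix $\delta>0$. For a sufficiently large constant $C=C(p,\delta)$, one switching run of $n=\lceil e^{CH}\rceil$ steps achieves error at most $\delta$ for all large $H$. Suppose instead that at least $2\beta^{-1}\log n$ rewards are discarded after every choice of arm, and that only retained data are used. Then the minimax error at the same $n$ tends to $1/2$.*

The lower-bound systems both have baseline value $1/2$, and their deployment values tend to $0$ and $1$. Below the threshold, the minimax regret of choosing between baseline and deployment on this pair therefore tends to $1/4$, the regret of a fair coin.

## 5 RELATED WORK

**Factorial and rollout evaluation.** The closest work is Anonymous (2027). Its three-arm obstruction uses states that the tested arms never reach, and Proposition 5(a) extends that mechanism to higher orders. Theorem 1 requires a different mechanism, because that one gives a gap of only $\alpha^{k+1}$. Cortez, Eichhorn and Yu (2022) reduce rollout evaluation to polynomial extrapolation under a degree assumption, and they raise the question of other function classes. Here the function class follows from the dynamics. Kekić, Garrido Mejia and Schölkopf (2025) identify joint effects under additivity of the outcome mechanism.

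**Markovian interference.** Farias et al. (2022) derive perturbation expansions of treatment effects. The quickback analysis in arXiv:2612.32477 bounds the bias of a first-order estimator with hidden state. Hu and Wager (2023) obtain minimax off-policy rates under mixing and overlap, and Proposition 5(b) is a signed version of their partial-history weighting. Hu and Wager (2022) show that burn-in helps when the target arm is itself run. Corollary 6 concerns a target that is never run.

**Continuation, coin simulation, and queues.** The ill-conditioning of analytic continuation in ellipses and strips is known (Demanet and Townsend, 2019; Trefethen, 2020). Optimal recovery by Blaschke products is classical (Osipenko, 1976). Nacu and Peres (2005) connect analyticity to coin simulation with exponential tails. Lemmas 7 and 9 are quantitative forms of that connection and serve only as tools. The geometric invariant in Lemma 10 follows the idea of Burke (1956) and of batch-service queues that discard incomplete batches (Chao, Pinedo and Shaw, 1996; Miyazawa and Taylor, 1997). The contributions here are the concealment of entire stationary processes with an almost maximal deployment gap, and the resulting minimax laws.

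## 6 LIMITATIONS AND CONCLUSION

These are worst-case results for reward-only observations. The hard systems have large hidden state spaces, and exact equality of laws uses a countably infinite one. Observed states, few states, or monotonicity may allow much better rates. We do not determine the behavior at the threshold itself, or the finite-sample upper bound when $k/m\to0$. Under Dobrushin mixing alone, the threshold constant is determined only within a factor of two.

Within the stated class, local additivity does make deployment predictable from partial tests. In steady state, the cost is an order exponential in $\sqrt H$ and a doubly exponential sample size. An evaluation that cannot run the deployed configuration should record the response to changes of arm.

## AI USE STATEMENT

A language model developed the results and wrote this manuscript. The proofs have not been machine-checked, and no experiments are reported.

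## A COMPLETE PROOFS

Write
$$\ell(z)=|z|+|1-z|,\qquad E_s=\{z\in\mathbb C:\ell(z)\le\cosh s\},\qquad \theta(t)=\arccos\sqrt t .$$
Positive constants $C,c_0,c_1,\dots$ may depend on the fixed numbers chosen in a proof, but not on $H$.

### A.1 The rollout polynomial

Let $F(t)=\sum_j\Gamma_jt^j$. By (1), $F(t)=\mathbb EJ(x)$ when the coordinates of $x$ are independent Bernoulli($t$) variables. In particular, $F(1)=J(\mathbf 1)$.

**Lemma 7 (Complex bound).** *For a system in $\mathcal M(\beta,\varepsilon)$ and $\ell(z)<1+1/H$,*
$$|F(z)-\tfrac12|\le\frac1{2\,[1-H(\ell(z)-1)]}.$$

*Proof.* Fix a state $v$ and split $A_i(v,\cdot)=A_i^+-A_i^-$ into positive and negative parts. They have the same mass $w_i$, and $\sum_iw_i\le\varepsilon$. Then
$$Q_x(v,\cdot)=a+\sum_i\big[x_iA_i^++(1-x_i)A_i^-\big],\qquad a(v')=\min_xQ_x(v,v')\ge0. \tag{6}$$
The mass of $a$ is $\alpha-\sum_iw_i$. This shows that (A3) is automatic for $\varepsilon=\alpha$. It also shows that a step can be simulated by reading factor $i$ with probability $w_i$ and reading nothing otherwise.

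Enlarge the state to record the factors already read and their values. An unread factor equals one with probability $t$, independently of the past. The enlarged chain thus has a substochastic kernel $K(t)$ with rows of the form
$$a'+w\,[(1-t)a_0+ta_1].$$
Here $a_0,a_1$ are probability laws, $w\le\varepsilon$, and $a'\ge0$ has mass $\alpha-w$. At complex $z$, each row has $\ell^1$ norm at most $\alpha+\varepsilon(\ell(z)-1)$.

By (2),
$$F(t)-\tfrac12=\beta\sum_j\nu K(t)^j(r-\tfrac12)\qquad(0\le t\le1).$$
The series converges locally uniformly when $\ell(z)<1+1/H$, so the identity extends there. Summing the geometric bound proves the claim. □

### A.2 Functions with prescribed zeros

Substitute $z=\cos^2\zeta$ with $\zeta=\xi+iy$. Then
$$|z|=\cos^2\xi+\sinh^2y,\qquad \ell(z)=\cosh2y. \tag{7}$$
Hence $E_s$ is the image of the strip $|y|\le s/2$. Even $\pi$-periodic holomorphic functions of $\zeta$ are holomorphic functions of $z$.

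For $t\in[0,1)$, let $Z_t$ be the multiset $\{\pm\theta(t)+\pi j:j\in\mathbb Z\}$. Define
$$b_t(z)=\prod_{a\in Z_t}\operatorname{sgn}(a)\tanh\frac{\pi(a-\zeta)}{2s}.$$

**Lemma 8 (Blaschke factors).** *The function $b_t$ is holomorphic near $E_s$ and real on the real axis. It has modulus one on $\partial E_s$, and its only zero in $E_s$ is a simple zero at $t$. Also $b_0(1)=\varphi(s)$, and*
$$|b_t(t')|\le\tanh\frac{\pi|\theta(t)-\theta(t')|}{2s}\qquad(0\le t'\le1). \tag{8}$$
*If $s\le1$, $|y|\le s/2$, and $|\xi|\le\eta<\theta(t)$, then*
$$|b_t(z)-1|\le9e^{-\pi(\theta(t)-\eta)/s}. \tag{9}$$

*Proof.* The product converges locally uniformly on $|y|<s$. It is even because $Z_t$ is symmetric. Translation by $\pi$ changes exactly two signs, so it is $\pi$-periodic.

Each factor has modulus at most one on $|y|\le s/2$ and modulus one on the boundary. The zeros are the points of $Z_t$. At $t=0$ they are double zeros in $\zeta$, and so give a simple zero in $z$. Setting $\zeta=0$ gives $b_0(1)=\varphi(s)$. Retaining only the factor $a=\theta(t)$ gives (8).

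For (9), each factor equals $\tanh u$ with $|\operatorname{Im}u|\le\pi/4$ and $\operatorname{Re}u\ge\pi(|a|-\eta)/(2s)$. Since $\operatorname{Re}e^{-2u}\ge0$, we have $|\tanh u-1|\le2e^{-2\operatorname{Re}u}$. For factors of modulus at most one, the deviation of the product from one is at most the sum of the deviations. That sum is at most $8e^{-\pi(\theta(t)-\eta)/s}/(1-e^{-\pi^2/s})$. □

### A.3 Upper bounds

*Proof of the upper bound in Theorem 2.* By Lemma 8 and the argument principle, $b_0$ maps the interior of $E_s$ conformally onto the unit disk, with $b_0(0)=0$. Write
$$g(w)=F(b_0^{-1}(w))-\tfrac12=\sum_ja_jw^j .$$
Lemma 7 gives $|g|\le1/(2\eta)$. Each $a_j$ is an affine function of $\Gamma_0,\dots,\Gamma_j$. With $\varphi=\varphi(s)$, set
$$\widehat J=\tfrac12+\sum_{j=0}^ka_j\varphi^j\big(1-\varphi^{2(k+1-j)}\big). \tag{10}$$
Let $\Pi(\omega)=\sum_{l\in\mathbb Z}\varphi^{|l|}e^{il\omega}$ be the Poisson kernel, which is positive and has mean one. Since $J(\mathbf 1)=\frac12+g(\varphi)$, comparing Fourier coefficients gives
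$$J(\mathbf 1)-\widehat J=\frac{\varphi^{k+1}}{2\pi}\int_0^{2\pi}g(e^{i\omega})\,e^{-i(k+1)\omega}\,\Pi(\omega)\,d\omega .$$
The error is at most $\varphi^{k+1}/(2\eta)$. Letting $\eta\downarrow0$ after $k\to\infty$ gives the upper bound in (4). □

*Proof of Theorem 1(b).* We use $\cosh s=1+(1-\eta)/H$, so that $s\sim\sqrt{2(1-\eta)/H}$.

If $p=0$ and $n=\infty$, then
$$-\log\varphi(s)=\exp\Big(-\big(c(0)/\sqrt{1-\eta}+o(1)\big)\sqrt H\Big).$$
For small fixed $\eta$, the bound just proved tends to zero.

Now let $p>0$. Replacing $n$ by $\min\{n,\lceil e^k\rceil\}$ leaves $N$ unchanged, so assume $n$ is finite. Fix $q\in(0,p)$ and $\eta>0$ such that
$$c(q)/\sqrt{1-\eta}<\liminf\,(\log N)/\sqrt H. \tag{11}$$

**Measurement.** Let $I=\lfloor n^{1/3}\rfloor$ and $t_i=qi/I$ for $1\le i\le I$. For each $i$, draw $\lfloor n/I\rfloor$ independent Bernoulli($t_i$) arms. Replace any arm with more than $k$ active factors by $\mathbf 0$. Observe one reward from each, and call the average $Y_i$.

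Hoeffding's inequality bounds the bias of $Y_i$ by $e^{-2m(k/m-q)^2}$. Bounding a maximum by a root sum of squares, $\Delta=\max_i|Y_i-F(t_i)|$ satisfies
$$\mathbb E\Delta\le e^{-2m(k/m-q)^2}+\big(I/\lfloor n/I\rfloor\big)^{1/2}\le Ce^{-c_1N}.$$

**Fitting.** Consider all functions holomorphic inside $E_s$ and within $1/(2\eta)$ of $1/2$ there. By Lemma 7, $F$ is one of them. From a countable subset that is dense for uniform convergence on $[0,1]$, choose $\widehat F$ minimizing $\max_i|\widehat F(t_i)-Y_i|$ to within $1/I$. Report $\operatorname{Re}\widehat F(1)$.

The function $D=\eta(\widehat F-F)$ has modulus at most one. The distance from $[0,1]$ to $\partial E_s$ is at least $(1-\eta)/(2H)$. Cauchy's estimate gives $|D'|\le CH$ on $[0,1]$. Therefore $\delta=\max_{[0,q]}|D|$ satisfies
$$\mathbb E\delta\le2\,\mathbb E\Delta+CH/I\le C'He^{-c_2N}.$$

**Continuation.** The map
$$w=\tanh\frac{\pi(\zeta-\theta(q))}{2s}$$
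sends the open strip onto the unit disk. For small $s$, the image of $[\theta(q),\pi/2]$ contains $[0,1/2]$. The point $\zeta=0$, which corresponds to $z=1$, maps to a point $w_0$ with $|w_0|\ge3/4$ and $1-|w_0|\ge e^{-\pi\theta(q)/s}$.

The harmonic measure of the slit $[0,1/2]$ in the disk has a positive minimum on $|w|=3/4$. Comparing it with $\log(1/|w|)$ on the annulus $3/4\le|w|<1$ shows that it is at least $c_0(1-|w|)$ there. The maximum principle for the subharmonic function $\log|D|$ now gives
$$|D(1)|\le\delta^{\omega},\qquad \omega=c_0e^{-\pi\theta(q)/s}\le1 .$$
By Jensen's inequality, $\mathbb E|D(1)|\le(C'He^{-c_2N})^\omega$. Condition (11) gives $\omega N\ge e^{c_3\sqrt H}$ eventually, so the risk tends to zero. □

### A.4 Expanding an analytic function in coin flips

Let $B_1,B_2,\dots$ be independent Bernoulli($t$) variables.

**Lemma 9 (Coin expansion).** *Let $\chi$ be holomorphic near $E_s$, real on the real axis, and bounded by $\delta$ on $E_s$. Put $\lambda=1/\cosh s$. There are functions $G_j:\{0,1\}^j\to\mathbb R$ with $|G_j|\le\delta\lambda^{j-1}$ such that*
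$$\chi(t)=\sum_{j\ge1}\mathbb E\,G_j(B_1,\dots,B_j)\qquad(0\le t\le1).$$

*Proof.* For $w\in\partial E_s$, put
$$\tau=\lambda\Big(\frac{|w|}w+\frac{|w-1|}{w-1}\Big),\qquad y_0=1-\tau w,\qquad y_1=1-\tau(w-1).$$
Since $\lambda(|w|+|w-1|)=1$, we get $y_0=-\lambda|w-1|/(w-1)$ and $y_1=\lambda|w|/w$. Both have modulus $\lambda<1$. Also $(1-t)y_0+ty_1=1-\tau(w-t)$. Hence
$$\frac1{w-t}=\tau\sum_{j\ge0}\mathbb E\,[y_{B_1}\cdots y_{B_j}].$$
Insert this in Cauchy's formula and take
$$G_{j+1}=\operatorname{Re}\frac1{2\pi i}\oint_{\partial E_s}\chi(w)\,\tau\,y_{B_1}\cdots y_{B_j}\,dw .$$
We have $|\tau|\le2\lambda$, and the ellipse has perimeter at most $\pi/\lambda$. This gives the stated bound. □

### A.5 Concealing a stationary process

**Lemma 10 (Concealment).** *Fix $0<\rho<\alpha$ and an integer $L\ge1$. Suppose that*
$$f(t)=\sum_{j\ge1}w_j\,\mathbb E\,g_j(B_1,\dots,B_j),$$
*where $(w_j)$ is a probability vector, $|g_j|\le1$, and $S=\sum_jjw_j\rho^{1-j}<\infty$. Put*
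$$u=\frac{\alpha-\rho}{(1-\rho)S},\qquad M=\sum_{a=1}^L\ \prod_{b=1}^{a-1}\Big(1-\frac\beta{1-\rho^b}\Big).$$
*For every $m$, there are two systems in $\mathcal M(\beta,\alpha)$ with the following properties in each arm $x$, where $t=|x|/m$.*

*(i) Their values are*
$$J^\pm(x)=\frac12\pm\frac{\rho^L}2\,\frac{uM}{1+uM}\,f(t).$$

*(ii) The laws of $T$ consecutive stationary rewards differ by at most $(T+1/\beta)|f(t)|$ in total variation.*

*Proof.* Write Geom for the law $(1-\rho)\rho^h$ on $h\ge0$. Put $\mu_j=uw_j\rho^{1-j}$. Then
$$\sum_j\mu_j\rho^{j-1}=u,\qquad \sum_jj\mu_j=\frac{\alpha-\rho}{1-\rho}.$$
Using $1-\rho^j\le j(1-\rho)$,
$$\beta_0:=1-\rho(1-u)-\sum_j\mu_j=(1-\rho)-\sum_j\mu_j(1-\rho^j)\ge\beta. \tag{12}$$
Put $\kappa_a=\beta/(1-\rho^a)<1$ for $1\le a<L$, and $\kappa_L=1$.

**The kernel.** A state consists of a mode and a finite stack. The mode is either *idle* or $(\sigma,a)$, with sign $\sigma=\pm1$ and age $a\in\{1,\dots,L\}$. Cells at heights at most $L$ are blank, and higher cells contain bits. A *push* adds one cell. If that cell is above height $L$, it receives the value of a fresh uniformly chosen factor, which is a Bernoulli($t$) bit.

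From the idle mode, exactly one of the following happens.

1. With probability $\rho(1-u)$, push and stay idle.
2. With probability $\mu_j$, push and request $j$ cells. If the height is less than $j$, empty the stack and stay idle. Otherwise remove the top $j$ cells and enter $(\sigma,1)$. The sign has mean $g_j$ of the removed bits if none of these cells is blank, and mean zero otherwise.
3. With probability $\beta_0$, empty the stack and stay idle.

From $(\sigma,a)$, first push. With probability $1-\kappa_a$, move to $(\sigma,a+1)$. Otherwise become idle. In the latter case, with probability $1-\rho^a$, also replace the stack by a blank one whose height is Geom conditioned to be less than $a$.

Finally, if a step ends idle with height at most $L$, redraw the height from Geom conditioned to be at most $L$. Let $\nu$ be the resulting law on idle states.

The reward is $1/2$ when idle. In mode $(\sigma,a)$, it is $(1\pm\sigma)/2$ in system $\pm$.

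Each step reads at most one factor, so (A1) holds. The final redraw occurs with probability at least $\beta_0\ge\beta$ from an idle state. It occurs with probability at least $\kappa_a(1-\rho^a)\ge\beta$ from age $a$. This proves (A2).

**The invariant.** Call a stack *fresh* if its height is Geom and its bits are independent Bernoulli($t$). Call a joint law of the mode history and the current stack *regular* if, given that history, the stack is:

- fresh, when the current mode is idle;
- a fresh stack followed by $a-1$ pushes, when the current age is $a$.

Take one step from a regular law, conditioning on the history.

From the idle mode, a request of size $j$ succeeds and leaves height $h$ with probability
$$\mu_j(1-\rho)\rho^{h+j-1}=u\,w_j\,(1-\rho)\rho^h. \tag{13}$$
So success has probability $u$, and the remaining stack is fresh. The request size has law $(w_j)$ and is independent of that stack. No removed cell is blank exactly when $h\ge L$. Given the remaining stack, the new sign therefore has mean
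$$f(t)\,\mathbf 1\{h\ge L\}. \tag{14}$$
Before the final redraw, the probability of staying idle with height $h\ge1$ is
$$\rho(1-u)(1-\rho)\rho^{h-1}=(1-u)(1-\rho)\rho^h .$$
The total probability of staying idle is $1-u$, so the formula also holds for $h=0$. The stack is thus fresh after an idle outcome too.

From age $a$, the push produces a fresh stack conditioned to have height at least $a$. On becoming idle, this is mixed with a fresh stack conditioned to have height less than $a$. The weights are $\rho^a$ and $1-\rho^a$, so the mixture is fresh. The final redraw preserves freshness.

Define the *null chain* by making every new sign fair. We have shown that it preserves regularity. Its modes form a Markov chain that leaves idle with probability $u$ and returns from age $a$ with probability $\kappa_a$. The mean holding time is $M$. Its stationary law $\pi^0$ is therefore regular and has idle probability $1/(1+uM)$.

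**Values.** Signs affect no other part of the dynamics. After signs are erased, the true and null chains have the same stationary law. By (13) and (14), the stationary expectation of $\sigma\mathbf 1\{\text{age}=1\}$ is $u\rho^Lf(t)/(1+uM)$. At age $a$, this is multiplied by $\prod_{b<a}(1-\kappa_b)$. Summing over ages proves (i).

**Observed laws.** By (14), a true step and a null step from any regular law differ by at most $|f(t)|/2$ in total variation. This holds jointly for the mode history and the stack.

In particular, $\mathrm{TV}(\pi^0P_x,\pi^0)\le|f(t)|/2$. Since $P_x$ contracts total variation by $1-\beta$, its stationary law is within $|f(t)|/(2\beta)$ of $\pi^0$. Replacing true steps by null steps one at a time shows that the two stationary mode histories of length $T$ differ by at most $(T+1/\beta)|f(t)|/2$.

The null history is invariant under reversal of all signs. That reversal exchanges the rewards of the two systems. The triangle inequality proves (ii). □

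### A.6 Lower bounds

**Reduction to $\varepsilon=\alpha$.** Take a system in $\mathcal M\big(\frac1{1+H},\frac H{1+H}\big)$ and replace each $P_x$ by
$$(1-\beta-\varepsilon)\,\mathrm{Id}+(\beta+\varepsilon)P_x .$$
The result lies in $\mathcal M(\beta,\varepsilon)$ and has the same stationary laws. Its runs can be simulated from runs of the original system of the same length, using an independent clock. It is therefore enough to prove lower bounds for $\varepsilon=\alpha$ and $\beta=1/(1+H)$.

*Proof of Theorem 1(a).* Fix $0<\eta<\min\{1/4,\theta(p)\}$ so small that
$$\limsup\frac{\log N}{\sqrt H}<\pi(\theta(p)-\eta)\sqrt{\frac{1-2\eta}2}. \tag{15}$$
Set
$$\rho=1-\frac\beta{1-\eta},\qquad \lambda=\frac1{\cosh s}=1-\frac\beta{1-2\eta},\qquad L=\lfloor\sqrt H\rfloor,\qquad d=\lceil\log^2H\rceil .$$
Then $s\sim\sqrt{2/((1-2\eta)H)}$ and $(\alpha-\rho)/(1-\rho)=\eta$. All inequalities below are for large $H$.

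**Step 1: suppress the tested fractions.** If $k\le\log n$, let
$$\psi=\prod_{j=0}^kb_{j/m}.$$
This vanishes at every permitted fraction.

If $k>\log n$, choose at most $2/s$ points $t_i\in[0,k/m]$ such that every angle in $[\theta(k/m),\pi/2]$ is within $s$ of some $\theta(t_i)$. Let
$$\psi=\prod_ib_{t_i}^{\lceil24\log(nH)\rceil}.$$
Since $\tanh(\pi/2)<e^{-1/12}$, (8) gives $|\psi|\le(nH)^{-2}$ on $[0,k/m]$.

In both cases, $\psi$ is a product of at most $HN$ factors $b_t$ with $t\le k/m$.

**Step 2: localize near deployment.** Put $\chi(z)=z^d(\psi(z)-1)$. Represent $z\in E_s$ as in (7), with $|\xi|\le\pi/2$.

If $|\xi|\le\eta$, then $|z|^d\le\lambda^{-d}\le2$. By (9) and (15),
$$|\psi(z)-1|\le9HNe^{-\pi(\theta(k/m)-\eta)/s}\le e^{-c_1\sqrt H}.$$
If $|\xi|>\eta$, then $|z|\le\cos^2\eta+\sinh^2(s/2)\le1-c_2$. Hence $|\chi(z)|\le2(1-c_2)^d$.

In either case $|\chi|\le\delta:=H^{-3}$.

**Step 3: expand in coin flips.** Apply Lemma 9 to $\chi$ and use $t^d=\mathbb E[B_1\cdots B_d]$. This expresses $f(t)=t^d\psi(t)/W$ in the form required by Lemma 10, with
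$$w_j=\frac{\mathbf 1\{j=d\}+\delta\lambda^{j-1}}W,\qquad W=1+\frac\delta{1-\lambda}\to1 .$$
Since $1-\lambda/\rho\ge c_3/H$,
$$S=\frac1W\Big(d\rho^{1-d}+\frac\delta{(1-\lambda/\rho)^2}\Big)\sim d .$$
Thus $u\sim\eta/d$. Also $f(0)=0$ and $f(1)=(1+\chi(1))/W\to1$.

**Step 4: obtain the full gap.** We have $\rho^L\to1$. Put $\gamma=1-\eta/2$. For $b<L$, the inequality $1-\rho^b\ge b(1-\rho)\rho^L$ gives $\kappa_b\le\gamma/b$. By concavity, $1-\gamma/b\ge(1-1/b)^\gamma$. For $2\le a\le L$, it follows that
$$\prod_{b<a}(1-\kappa_b)\ge(1-\gamma)(a-1)^{-\gamma}.$$
Hence $M\ge(\eta/2)L^{\eta/2}$, and $uM\to\infty$. Lemma 10(i) now gives
$$J^+(\mathbf 1)\to1,\qquad J^-(\mathbf 1)\to0,\qquad J^\pm(\mathbf 0)=\tfrac12 .$$

**Step 5: compare the experiments.** If $k\le\log n$, Lemma 10(ii) shows that the two stationary reward processes have exactly the same law in every permitted arm.

Otherwise, couple the two experiments run by run. Given agreement so far, a run of length $T$ differs with probability at most $T(H+2)(nH)^{-2}$. The lengths sum to at most $n$, so the total variation distance between the transcripts is $o(1)$.

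On the event that the transcripts agree, the two errors of any estimator sum to at least $J^+(\mathbf 1)-J^-(\mathbf 1)$. Therefore $R\ge\frac12-o(1)$.

**Finite state spaces.** Replace every transition to a height above $K>L$ by a draw from $\nu$. The resulting system is finite and satisfies (A1) and (A2). Couple it with the original system using the same resets. The stationary states agree whenever a reset occurred in the preceding $K-L$ steps. Values therefore change by at most $\alpha^{K-L}$, and transcript laws change by at most $n\alpha^{K-L}$. For finite $n$, take $K$ large enough that both are $o(1)$. □

*Proof of the lower bound in Theorem 2.* Fix $0<\lambda<\rho<\alpha$, with $\cosh s=1/\lambda$, and take $L=1$. Apply Lemma 9 with $\delta=1$ to $\psi=\prod_{j=0}^kb_{j/m}$. Then $f=(1-\lambda)\psi$ satisfies the hypothesis of Lemma 10 with $w_j=(1-\lambda)\lambda^{j-1}$.

The two systems have identical stationary reward laws in all permitted arms. Their deployment values differ by $c_1\psi(1)$, where $c_1>0$ does not depend on $k$ or $m$. As $m\to\infty$, $\psi(1)\to\varphi(s)^{k+1}$. Hence
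$$\sup_{m>k}R(m,k,\infty)\ge\tfrac12c_1\varphi(s)^{k+1}.$$
Take $k$-th roots and let $k\to\infty$. Then let $\lambda\uparrow\alpha=H/(1+H)$, so that $s\to s_H$. □

### A.7 Fractional intensities and Dobrushin mixing

*Proof of Corollary 3.* For the lower bound, let a push choose a uniform index $i$ and write a Bernoulli($x_i$) bit. Lemma 10 then holds with $t=\sum_ix_i/m$. Use the second choice of $\psi$ in Step 1, with $p$ in place of $k/m$ and $N=\log n$.

For the upper bound, put $F(t)=J(t,\dots,t)$. By (6), the rows of $Q_{(t,\dots,t)}$ already have the form used in Lemma 7. So $F$ extends holomorphically to the same ellipse with the same bound. It can be sampled without bias on $[0,p]$, and the proof of Theorem 1(b) applies. □

*Proof of Proposition 4.* The class contains $\mathcal M(1-\alpha,\alpha)$, which gives part (a).

For part (b), fix a state $v$ and let $q_j(t)=\mathbb E[(P_x^jr)(v)]$ for a Bernoulli($t$) arm. The argument of Lemma 7, applied to $P_x$ itself, gives $|q_j(z)|\le\ell(z)^j$. Thus $|q_{j+1}-q_j|\le2\alpha^{-j-1}$ on $E_{s_H}$.

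On $[0,1]$, Dobrushin contraction gives $|q_{j+1}-q_j|\le\alpha^j$. For fixed $0<\gamma<1/2$, the three-lines theorem in $\zeta$ yields
$$|q_{j+1}-q_j|\le(2/\alpha)\,\alpha^{(1-2\gamma)j}\qquad\text{on }E_{\gamma s_H}.$$
Therefore $F=q_0+\sum_j(q_{j+1}-q_j)$ is $O(H)$ on this ellipse.

Repeat Appendix A.3 with $s=\gamma s_H$ and this bound in place of $1/(2\eta)$. The additional factor $O(H)$ is negligible against $\exp(-e^{c_3\sqrt H})$. The resulting sufficient constant is $c(p)/\gamma$. Let $\gamma\uparrow1/2$. □

### A.8 Transient data

*Proof of Proposition 5.* (a) The observed mean $\nu P_x^jr$ is a polynomial of degree at most $j$ in $x$. For $j\le k$, its value at $\mathbf 1$ is therefore determined by the permitted arms. The identity
$$\nu P_x^jr=\beta\sum_{i<j}\nu Q_x^ir+\nu Q_x^jr$$
then determines the terms $j\le k$ of (2) at $\mathbf 1$. The remaining terms sum to a number in $[0,\alpha^{k+1}]$. The midpoint has error at most $\alpha^{k+1}/2$.

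For the converse, use states $0,\dots,k+1$ with reset state $0$. In the absence of a reset, state $i\le k$ advances if $x_{i+1}=1$ and otherwise stays put. State $k+1$ stays put. All rewards are zero, except that state $k+1$ has reward one in one of the two worlds. No permitted arm reaches that state, and the deployment values differ by $\alpha^{k+1}$.

(b) Put $\Lambda=2m/k-1$. At each step, independently, use a uniformly random arm of size $k$ with probability $m/(k\Lambda)$ and give it weight $\Lambda$. Otherwise use $\mathbf 0$ with weight $-\Lambda$. By (A1),
$$\mathbb E[\text{weight}\cdot P_x]=\frac mk\Big(P_{\mathbf 0}+\frac km\sum_iA_i\Big)-\Big(\frac mk-1\Big)P_{\mathbf 0}=P_{\mathbf 1}.$$
Divide the run into blocks of $T$ steps. Score each block by its final reward times the product of its weights. Given the past and the starting state $v$, the score has mean $(P_{\mathbf 1}^Tr)(v)$, which is within $\alpha^T$ of $J(\mathbf 1)$. The centered scores are martingale differences with variance at most $\Lambda^{2T}$. Averaging the scores gives (5). □

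*Proof of Corollary 6.* For the first claim, take $T=\lceil\beta^{-1}\log(2/\delta)\rceil$ in (5).

For the second, condition on the whole past at any choice of arm. After the discarded steps, the state law is within $\alpha^{2\beta^{-1}\log n}\le n^{-2}$ of stationarity. The retained transcript is therefore within $1/n$ in total variation of a steady-state experiment with at most $n$ observations. Since $\log\log n=o(\sqrt H)$, Theorem 1(a) applies. □
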